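\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\tr}{\mathsf{t}}
\newcommand{\enc}[1]{\langle #1\rangle}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\ecc}{ecc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Hardness of the Expected Edit Distance to a Random String\\
and of Weighted Edit Distance Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eccentricity of a string of $n$ symbols, over an alphabet of size $k$, is its expected edit distance from a uniformly random string of the same length. Bilardi and Schimd computed eccentricities in time $2^{\bigO(n)}$ and used them to evaluate the average edit distance $e_k(n)$ and to bound its limit constant $\alpha_k$. They asked whether the high cost of computing these averages is inherent.

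This paper shows that, with unit costs and for every fixed $k\geq2$, computing the eccentricity exactly is \#P-hard. Under the counting Exponential Time Hypothesis, it cannot be done in time $2^{o(n/\log^2 n)}$, so the known exponent is optimal up to a factor $\bigO(\log^2 n)$. The proof uses an exact linear combination of eccentricities in which all random strings cancel, except for a family that the reduction controls.

For two uniformly random strings, hardness is established when the edit costs are part of the input, even if they form a metric and are within a factor $1+\epsilon$ of each other. The exact expected distance is \#P-hard when the alphabet is also part of the input. For each $\epsilon>0$, there is a fixed alphabet over which it cannot be computed in time quasi-polynomial in $n$, unless EXP $=$ NEXP. Both conclusions extend to computing the digits of the limit constant, when arbitrary metric costs and symbol probabilities are given in binary. The complexity of the unit-cost quantities $e_k(n)$ and $\alpha_k$ remains open.
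\end{abstract}

\section{Introduction}
To decide whether the edit distance between two strings points to a common origin, one compares it with the distance that chance alone would produce. Three averages serve this purpose. The \emph{eccentricity} $\ecc(x)$ of a $k$-ary string $x$ of length $n$ is its expected distance from a uniformly random string of that length. Averaging over $x$ too gives $e_k(n)$. The ratio $e_k(n)/n$ tends to a constant $\alpha_k$, the counterpart of the Chv\'atal--Sankoff constant of the longest common subsequence \cite{CS75}.

All three quantities can be estimated by sampling, but every known exact method is exponential. Bilardi and Schimd \cite{BS22} compute $\ecc(x)$ in time $\bigO(n^2k\min(3,k)^n)$ with their Coalesced Dynamic Programming (CDP) algorithm. They obtain $e_k(n)$ by summing eccentricities, and they approximate $\alpha_k$ by $e_k(n)/n$. They point out that computing $e_k(n)$, with $n$ in binary, is not known to be in EXPTIME, and they ask whether some hidden structure makes these problems easy.

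There are two obstacles to proving that it does not. First, a reduction has no control over a uniformly random string. The strings that encode solutions of a hard problem are exponentially rare, and all the others contribute to the expectation as well. Second, an expectation offers no threshold on the distance with which to discard the unwanted strings. This paper overcomes both obstacles by cancellation. We form signed sums of expectations in which the unwanted strings contribute exactly zero, so that their distances never have to be determined.

\paragraph*{Related work}
The rate of convergence to the limit constant is bounded in \cite{Ale94} for the longest common subsequence, and in \cite{LMT12} for general scoring schemes. These bounds make the constants computable \cite{BS22}. Certified numerical bounds come from computations on exponentially large state spaces, as in \cite{Lue09} and, for $\alpha_k$, in \cite{Ros24}.

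The case where one string is given has been studied from the algorithmic side. In \cite{COH17}, the other string is generated by a probabilistic automaton, and the expected distance is computed exactly in exponential time, or approximately by sampling. Kurtz and Myers \cite{KM97} estimate the probability of an approximate match with a given pattern. Bukh and Cox \cite{BC22} analyze the longest common subsequence of a periodic and a random string. Bounds on the size of edit neighborhoods can be found in \cite{CZ25}. We know of no earlier hardness result for any of the three averages above, with unit or weighted costs.

The closest published lower bounds concern other models. The expected length of the longest path in an acyclic graph with independent random weights is \#P-hard \cite{Hag88}, but there the reduction is free to design the graph. Computing the probability that a spaced seed hits an i.i.d.\ string is NP-hard \cite{LMZ06}; that problem has a threshold and no insertions or deletions, and it resembles the intermediate problem of Section~\ref{sec:window}. We borrow the use of interpolation in counting reductions from \cite{Val79}, the idea of letting an alignment choose among gadgets from \cite{BI15,BK15}, and the polytope view of parametric alignment from \cite{PS04}.

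\paragraph*{Paper contributions and organization}
Section~\ref{sec:prelim} fixes the notation and states the published results that we use.

In Section~\ref{sec:critical}, we study how the eccentricity changes when a run of zeros is appended to a string. The dependence on the length of the run is linear, up to an exponentially small correction. The leading coefficient of the correction counts an explicit family of strings, which we call \emph{critical}.

In Section~\ref{sec:ecc}, the satisfying assignments of a formula are encoded as critical strings. This gives the main result, Theorem~\ref{thm:main}: for unit costs and every fixed $k\geq2$, the eccentricity is \#P-hard and, under the counting Exponential Time Hypothesis (\#ETH), it cannot be computed in time $2^{o(n/\log^2n)}$.

In Section~\ref{sec:two}, both strings are uniformly random and the instance is carried by the edit costs, which can be taken arbitrarily close to uniform. Six expected distances determine the number of tilings of a square (Theorem~\ref{thm:two}). Thus, over a suitable fixed alphabet, the weighted version of the EXPTIME question of \cite{BS22} has a negative answer, unless EXP $=$ NEXP.

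In Section~\ref{sec:limit}, this hardness is transferred to the limit constant (Theorem~\ref{thm:limit}). The transfer requires non-uniform symbol probabilities and one symbol whose cost is exponentially large.

Table~\ref{tab:summary} collects the results. They do not cover the unit-cost quantities $e_k(n)$ and $\alpha_k$, which are discussed among the open questions of Section~\ref{sec:conclusion}.

\begin{table}[t]
\centering
\caption{Lower bounds proved in this paper. The time bound in the first row assumes \#ETH; the other two assume EXP $\neq$ NEXP.}
\label{tab:summary}
\vspace*{3mm}
\small
\begin{tabular}{llll}
\hline
Quantity & Costs & \#P-hard for & Time excluded (fixed alphabet)\\
\hline
eccentricity & unit & every fixed $k\geq2$ & $2^{o(n/\log^2n)}$, every $k\geq2$\\
mean of two strings & input, near-uniform & input alphabet & quasi-polynomial, some $k$\\
limit, input distribution & input & input alphabet & quasi-polynomial, some $k$\\
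\hline
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}
This section defines the quantities of interest and lists the known results on which the reductions rely.

\subsection{Notation and definitions}
Let $\Sigma_k=\{0,1,\ldots,k-1\}$, with $k\geq2$. A string is \emph{binary} if it uses only $0$ and $1$. We write $|y|_a$ for the number of occurrences of $a$ in $y$, and $\|y\|=|y|-|y|_0$ for the number of nonzero symbols. The prefix of $y$ of length $j$ is $y_{\leq j}$, and the rest of $y$ is $y_{>j}$. The \emph{balance} of a binary string $s$ is $\beta(s)=|s|_1-|s|_0$. We set $(t)_+=\max(t,0)$.

\paragraph*{Edit distance}
An \emph{alignment} of $x$ with $y$ is a set of pairs of positions $(i,j)$, strictly increasing in both coordinates. A pair is a \emph{match} if $x[i]=y[j]$, and a \emph{substitution} otherwise. Unpaired positions of $x$ are \emph{deleted} and unpaired positions of $y$ are \emph{inserted}. The distance $d_E(x,y)$ is the least total number of substitutions, deletions, and insertions in an alignment. For $x\in\Sigma_k^n$,
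\[
\ecc(x)=k^{-n}\sum_{y\in\Sigma_k^n}d_E(x,y).
\]
We will use two elementary identities, where $a$ is a symbol:
\begin{align}
d_E(xx',y)&=\min_j\,\bigl[d_E(x,y_{\leq j})+d_E(x',y_{>j})\bigr],\label{eq:split}\\
d_E(a^N,y)&=\max(N,|y|)-\min(N,|y|_a).\label{eq:run}
\end{align}

\paragraph*{Defect}
Let $u$ be binary and let $y$ be any string over $\Sigma_k$. The \emph{defect} of an alignment of $u$ with $y$ is the number of ones of $u$ not in a match, plus the number of zeros of $y$ not in a match, plus the number of insertions. An inserted zero is thus counted twice. Deleting a zero of $u$, or pairing it with a nonzero symbol, adds nothing. The least defect of an alignment is denoted by $\lambda(u,y)$.

\begin{lemma}\label{lem:defect}
For binary $u$, we have $d_E(u,y)=|u|_0-|y|_0+\lambda(u,y)$.
\end{lemma}
\begin{proof}
Suppose that an alignment leaves $a$ ones of $u$ and $b$ zeros of $y$ out of its matches, and that it has $i$ insertions. It has $(|u|_1-a)+(|y|_0-b)$ matches. Its cost is $|u|+i$ minus this number, that is, $|u|_0-|y|_0+a+b+i$.
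\end{proof}

\paragraph*{Weighted distance and its limit constant}
A \emph{cost function} on an alphabet $\Sigma$ is an integer-valued metric $c$ on $\Sigma\cup\{-\}$. Pairing $a$ with $b$ costs $c(a,b)$, and deleting or inserting $a$ costs $c(a,-)$. The least cost of an alignment is $d_c(x,y)$. The associated \emph{score} of a pair of symbols is $S(a,b)=c(a,-)+c(b,-)-c(a,b)\geq0$. If $S(x,y)$ denotes the largest total score of the pairs of an alignment, then
\begin{align}\label{eq:score}
d_c(x,y)=\sum_ic(x[i],-)+\sum_jc(y[j],-)-S(x,y).
\end{align}
Let $X,Y\in\Sigma^n$ have independent symbols, each with distribution $\pi$. By subadditivity, $E[d_c(X,Y)]/n$ has a limit as $n\to\infty$, which we denote by $\alpha(\pi,c)$.

\subsection{Known results}
\label{sec:known}
Hardness for \#P is meant under polynomial-time Turing reductions, and algorithms are deterministic. Counting the satisfying assignments of a 3-CNF formula (\#3SAT) and counting the independent sets of a graph are \#P-complete \cite{Val79}. The hypothesis \#ETH states that, for some $\gamma>0$, \#3SAT on $N$ variables cannot be solved in time $\bigO(2^{\gamma N})$. It is implied by the usual Exponential Time Hypothesis.

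\begin{theorem}[\cite{DHM14}]\label{thm:sparse}
Under \#ETH, \#3SAT on formulas with $N$ clauses cannot be solved in time $2^{o(N)}$.
\end{theorem}

\begin{theorem}[\cite{Ben64,Wak68}]\label{thm:benes}
Every permutation of $\{0,\ldots,2^d-1\}$ can be written, in polynomial time, as a composition of $2d-1$ permutations $\phi_t$ such that $\phi_t(j)-j\in\{0,\pm2^{b_t}\}$ for all $j$, where $0\leq b_t<d$.
\end{theorem}

A \emph{tile system} consists of a finite set $T$, two relations $T_h,T_v\subseteq T^2$, and a subset $T_c\subseteq T$. A \emph{$w$-tiling} fills a $w\times w$ grid with elements of $T$ so that horizontal neighbors are in $T_h$, vertical neighbors are in $T_v$, and the four corners are in $T_c$.

\begin{theorem}[\cite{GI13}]\label{thm:GI}
There is a fixed tile system for which deciding whether a $w$-tiling exists, given $w$ in binary, is NEXP-complete.
\end{theorem}

\section{From eccentricities to critical strings}
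\label{sec:critical}
In this section, we extract an exact count of special strings from the eccentricities of the strings $u0^N$. Suppose that $u$ is aligned with a short prefix of the random string. The run $0^N$ then faces more than $N$ symbols, and the surplus must be inserted. Ordinarily this is free, because a nonzero symbol costs one whether it is inserted or substituted. A penalty arises only when the random string has too few nonzero symbols. We will isolate the extreme case in which this happens.

Throughout the section, $\ell,m\geq1$, the string $v$ is binary with $m$ ones and $m-1$ zeros, and
\begin{align}\label{eq:u}
u=0^\ell v,\qquad U=|u|=\ell+2m-1.
\end{align}

\begin{definition}
A string $q\in\Sigma_k^\ell$ is \emph{critical} for $u$ if $\lambda(u,q)=0$ and $\lambda(u,q0^i)>i$ for $1\leq i\leq2m-1$.
\end{definition}

By Lemma~\ref{lem:defect}, the second condition says that appending these zeros to $q$ takes it strictly farther from $u$.

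\subsection{Counting critical strings}

\begin{theorem}\label{thm:isolate}
Let $D(t)=k^{2U+t}\ecc(u0^{U+t})$, and define the integers $a_t$ by $(X-k)^2(X-1)^{2m-2}=\sum_{t=0}^{2m}a_tX^t$. The number of critical strings for $u$ is
\[
(k-1)^{-2m}\sum_{t=0}^{2m}a_tD(t).
\]
\end{theorem}
\begin{proof}
Let $t\geq0$ and $|y|=2U+t$. By Equation~(\ref{eq:run}), considering the cases $j\leq U$ and $j\geq U$ separately,
\[
d_E(0^{U+t},y_{>j})=\|y_{>j}\|+(j-U)_++(U-j-\|y_{>j}\|)_+ .
\]
Set $G(j)=\lambda(u,y_{\leq j})-\min(j,U)$. Equation~(\ref{eq:split}) and Lemma~\ref{lem:defect} give
\begin{align}\label{eq:penalty}
d_E(u0^{U+t},y)=|u|_0+\|y\|+\min_j\,\bigl[G(j)+(U-j-\|y_{>j}\|)_+\bigr].
\end{align}
We call the last term in the brackets the \emph{penalty} of $j$. The penalty of $U$ is zero. Pairing $u$ with $y_{\leq U}$ position by position has defect at most $2m$. Hence
\begin{align}\label{eq:Gbounds}
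G(U)\leq1-\ell,\qquad\text{while}\qquad G(j)\geq-j\quad\text{for all }j.
\end{align}
For $j>2U$, at least $j-U$ insertions are needed, so that $G(j)>0\geq G(U)$. The minimum in (\ref{eq:penalty}) can therefore be restricted to $j\leq2U$.

Write $y=zy'$ with $|z|=2U$, and let $r=\|y'\|$. On the range $j\leq2U$, the function $G$ depends only on $z$. Let $\varepsilon(z,r)\geq0$ be the amount by which the minimum in (\ref{eq:penalty}) exceeds $\min_{j\leq2U}G(j)$. Summing over $y$, we find constants $A$ and $A'$, independent of $t$, such that
\begin{align}\label{eq:expoly}
D(t)=(A+A't)k^t+\sum_{r\geq0}\binom tr(k-1)^r\sum_{z}\varepsilon(z,r).
\end{align}

Suppose that $r\geq2m-2$ and $\varepsilon(z,r)>0$. Every minimizer $j$ of $G$ then has a positive penalty, that is,
\begin{align}\label{eq:minimizer}
j+\|z_{>j}\|\leq U-1-r=\ell+(2m-2-r)\leq\ell .
\end{align}
In particular, $U$ is not a minimizer. By (\ref{eq:Gbounds}), the minimum of $G$ is at most $-\ell$, and every minimizer satisfies $j\geq\ell$. Comparing with (\ref{eq:minimizer}), we see that $\ell$ is the only minimizer, that $G(\ell)=-\ell$, that $r=2m-2$, and that $z=q0^{2U-\ell}$ for some $q\in\Sigma_k^\ell$. The relations $G(\ell)=-\ell$ and $G(\ell+i)>-\ell$, for $1\leq i\leq2m-1$, say precisely that $q$ is critical.

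Conversely, let $q$ be critical, $z=q0^{2U-\ell}$, and $r=2m-2$. Then $G(\ell)=-\ell$, and $G(j)>-\ell$ for every other $j\leq U$. By Lemma~\ref{lem:defect}, appending a zero to the second string never decreases $\lambda$, so that $G(j)\geq G(U)$ for $U\leq j\leq2U$. Thus $\ell$ is the only minimizer. Its penalty is $1$, whence $\varepsilon(z,r)=1$.

The double sum in (\ref{eq:expoly}) is therefore a polynomial in $t$ of degree at most $2m-2$. Its coefficient of $\binom{t}{2m-2}$ is $(k-1)^{2m-2}$ times the number of critical strings. Let $X$ act on sequences as the shift $t\mapsto t+1$. The operator $(X-1)^{2m-2}$ maps the polynomial to this coefficient. The operator $(X-k)^2$ annihilates $(A+A't)k^t$ and multiplies constants by $(k-1)^2$. Applying both operators and evaluating at $t=0$ proves the formula.
\end{proof}

\subsection{A criterion in terms of prefixes}
The next lemma turns criticality into a list of tests, one for each prefix of $u$.

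\begin{definition}
The \emph{height} of a prefix $p$ of $u$ is $H(p)=\beta(p)-\beta(u)$. A \emph{witness} against $q\in\Sigma_k^\ell$ is a prefix $p$ with $\ell\leq|p|<U$ and $\lambda(p,q)\leq H(p)$.
\end{definition}

The height rises by one at each $1$ and falls by one at each $0$. It satisfies $H(0^\ell)=-1$ and $H(u)=0$. A prefix of negative height is never a witness.

\begin{lemma}\label{lem:witness}
A string $q\in\Sigma_k^\ell$ with $\lambda(u,q)=0$ is critical if and only if there is no witness against it.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:defect} and Equation~(\ref{eq:split}), with the roles of the strings exchanged,
\begin{align}\label{eq:cut}
\lambda(u,q0^i)-i=\min_{u=ps}\,\bigl[\lambda(p,q)+d_E(s,0^i)-|s|_0\bigr].
\end{align}
By Equation~(\ref{eq:run}), $d_E(s,0^i)-|s|_0\geq\beta(s)=-H(p)$, with equality for $i=|s|$. If $p$ is a witness, then $1\leq|s|\leq2m-1$, and the choice $i=|s|$ shows that $q$ is not critical.

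If there is no witness, then every term of the minimum in (\ref{eq:cut}) is positive, for every $i\geq1$. For $\ell\leq|p|<U$, this follows from the assumption. For $p=u$, the term equals $i$. For $p=0^{\ell-h}$ with $h\geq1$, at least $h$ insertions are needed, while $H(p)=h-1$.
\end{proof}

\section{Hardness of $\ecc(x)$}
\label{sec:ecc}
In this section, we construct a string $u$ whose critical strings correspond to the satisfying assignments of a given formula. We first reduce \#3SAT to a problem about a sliding window, and then encode that problem with only a linear increase in length.

\subsection{The window problem}
\label{sec:window}
A \emph{cell} is a subset of $\{\ff,\tr\}$. We write $*$ for $\{\ff,\tr\}$, and omit the braces of singletons. A sequence of cells $S=S_1\ldots S_L$ \emph{fits} a sequence of cells $P$ \emph{at shift} $i$, where $0\leq i\leq|P|-L$, if $S_j\subseteq P_{i+j}$ for all $j$.

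\begin{definition}
A \emph{window instance} consists of a sequence of cells $P$ and a sequence of non-empty cells $W=W_1\ldots W_L$, in which both singletons $\ff$ and $\tr$ occur. A \emph{solution} is a sequence of singletons $S_j\subseteq W_j$ that does not fit $P$ at any shift.
\end{definition}

\begin{proposition}\label{prop:window}
Given a 3-CNF formula with $N$ clauses, in which every variable occurs, one can construct in polynomial time a window instance with $L+|P|=\bigO(N\log^2N)$ that has as many solutions as the formula has satisfying assignments.
\end{proposition}
\begin{proof}
We first rewrite the formula so that its constraints are translates of a few patterns. Repeating literals if necessary, give each clause exactly three occurrences of variables. Add dummy occurrences of one variable until there are $2^d<6N$ occurrences in all. Order them in two ways: grouped by variable, and grouped by clause. Apply Theorem~\ref{thm:benes} to the permutation that takes the first order to the second.

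Introduce Boolean variables $\xi_{t,j}$, for $0\leq t<2d$ and $0\leq j<2^d$, with the following constraints:
\begin{itemize}
\item $\xi_{0,j}=\xi_{0,j+1}$, whenever occurrences $j$ and $j+1$ of the first order belong to the same variable;
\item $\xi_{t-1,j}=\xi_{t,\phi_t(j)}$, for $1\leq t<2d$ and all $j$;
\item each clause, imposed on the corresponding three consecutive variables of layer $t=2d-1$.
\end{itemize}
The assignments that meet these constraints are in bijection with those that satisfy the formula.

List the $V=2d\,2^d$ variables layer by layer, as $\sigma_1,\ldots,\sigma_V$. Each constraint forbids one or two partial assignments and, up to translation, only $\bigO(d)$ partial assignments occur. We describe each of them by a \emph{shape} $\psi$, a partial map from $\{0,\ldots,V-1\}$ to $\{\ff,\tr\}$ defined at $0$, and by a set $I_\psi\subseteq\{1,\ldots,V\}$. The constraints then say that there are no $\psi$ and $i\in I_\psi$ such that $\sigma_{i+o}=\psi(o)$ for all $o$ in the domain of $\psi$.

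Let $W=*^V\,\ff^V\,\tr\,\ff^V$, so that choosing singletons $S_j\subseteq W_j$ amounts to choosing $\sigma$. For each shape $\psi$, let $P^\psi$ consist of $4V$ cells, all equal to $*$ except that
\[
P^\psi_{V+o}=\psi(o)\ \text{ for $o$ in the domain of $\psi$},\qquad
P^\psi_{3V+1-i}=\ff\ \text{ for } i\in\{1,\ldots,V\}\setminus I_\psi .
\]
The possible shifts are $V-i$, for $1\leq i\leq V$. At shift $V-i$, the cells $2V+1,\ldots,3V$ of $P^\psi$ face constant cells of $W$. These all equal $\ff$, except for the single $\tr$, which faces cell $3V+1-i$. Moreover, cell $V+o$ faces $S_{i+o}$. Hence $S$ fits at this shift exactly when $i\in I_\psi$ and $\sigma$ agrees with the translate of $\psi$ by $i$.

Let $P$ be the concatenation of the sequences $P^\psi$, separated by empty cells. A sequence of singletons cannot fit across an empty cell, so the solutions are the assignments that meet all constraints. The total length is $\bigO(dV)=\bigO(N\log^2N)$.
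\end{proof}

\subsection{Solutions as critical strings}
Fix a window instance and extend $P$ to
\[
\hat P=P\;\emptyset\;*^{L-1}\;\emptyset\;*^{L-1}\;\emptyset,\qquad K=|\hat P|>2L.
\]
Any sequence of $L$ cells that contains an empty cell fits $\hat P$. A sequence of $L$ singletons fits $\hat P$ if and only if it fits $P$.

Cells are encoded as binary strings by
\[
\enc{\emptyset}=11111,\quad\enc{\ff}=111011,\quad\enc{\tr}=111110,\quad\enc{*}=1110110,
\]
and sequences of cells by concatenation. The \emph{rank} of a zero in an encoded sequence is the number of ones that precede it. Thus, the $j$-th cell contributes a zero of rank $5j-2$ if it contains $\ff$, and a zero of rank $5j$ if it contains $\tr$. Set
\[
R=5(K-L),\qquad F=2R+1,\qquad B=6L+F-1,
\]
noting that $F>2L$, and define
\begin{align}\label{eq:v}
v=\underbrace{0^{B-2L}\,1^B}_{v_1}\;\;
\underbrace{0^{2L+\beta(\enc{\hat P})}\,\enc{\hat P}\,0^R\,1^{R+1}}_{v_2}\;\;
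\underbrace{0^{F+\beta(\enc{W})}\,\enc{W}\,1^F}_{v_3}.
\end{align}
The three parts have balances $2L$, $1-2L$, and $0$. Hence $v$ has $m$ ones and $m-1$ zeros, where $m=B+5K+(R+1)+5L+F$. We take $\ell=m+L$ and $u=0^\ell v$, in agreement with (\ref{eq:u}). The length of $u$ is $\bigO(K)$.

The prefixes $p_1=0^\ell v_1$ and $p_2=0^\ell v_1v_2$ have heights $2L-1$ and $0$. Every non-empty suffix of $\enc{\hat P}$ or of $\enc{W}1^F$ has positive balance, since both strings end with five ones and each of their zeros is followed by at least two ones. The height is $-1$ at the end of $\enc{\hat P}$ and $0$ at the end of $u$. It follows that the only possible witnesses are:
\begin{itemize}
\item[(i)] $p_1$ with its last $h$ ones removed, and $p_10^h$, for $0\leq h<2L$; both have height $2L-1-h$;
\item[(ii)] $p_2$, which has height $0$.
\end{itemize}
The prefix $p_1$ will force a critical string to encode a sequence of cells, and $p_2$ will test whether that sequence fits $\hat P$.

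Call $S=S_1\ldots S_L$ \emph{admissible} if $S_j\subseteq W_j$ for all $j$ and $\sum_j|S_j|=L$. For admissible $S$, let
\[
q(S)=1^{m-5L-F}\,\enc{S}\,1^F .
\]
This string has length $\ell$ and determines $S$. It is obtained from $u$ by deleting zeros, so that $\lambda(u,q(S))=0$.

\begin{lemma}\label{lem:form}
Every critical string is of the form $q(S)$, with $S$ admissible.
\end{lemma}
\begin{proof}
Let $q$ be critical. Since $\lambda(u,q)=0$, it has at least $m$ ones, hence at most $L$ other symbols. Pair $q$ with the last $\ell$ symbols of $p_1$, deleting the zeros that precede them. Only the last $B$ symbols of $q$ contribute to the defect: a one contributes $0$, a zero contributes $2$, and any other symbol contributes $1$. As $p_1$ is not a witness, the defect is at least $2L$. Therefore $q$ consists of exactly $m$ ones and $L$ zeros, and all the zeros are among its last $B$ symbols.

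An alignment of $u$ with $q$ of defect zero must then match every symbol of $q$, so $q$ is obtained from $u$ by deleting zeros. Each retained zero is followed by at most $B-L=5L+F-1$ ones, and hence lies in $\enc{W}$.
\end{proof}

\begin{lemma}\label{lem:first}
If $S$ is an admissible sequence of singletons, then no prefix of kind (i) is a witness against $q(S)$.
\end{lemma}
\begin{proof}
Let $q=q(S)$. We show that $\lambda(p_10^h,q)\geq2L-h$. An alignment splits $q$ into parts $q_1,q_2,q_3$, which are aligned with the initial zeros, with $1^B$, and with $0^h$, respectively. If $q_3$ contains a zero, then $|q_3|>F>2L$, and more than $2L-h$ symbols are inserted.

Otherwise, let $e=|q_1|_0$, so that $|q_2|_0=L-e$. By Lemma~\ref{lem:defect} and Equation~(\ref{eq:run}),
\[
\lambda(1^B,q_2)\geq2(L-e)+(B-|q_2|)_+ .
\]
If $e\geq1$, the $e$-th zero of $\enc{S}$ is in position at least $6e-2$ of $\enc S$. Hence $|q_2|\leq6L+F-(6e-2)\leq B-2e$. In all cases the right hand side is at least $2L$.

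Finally, appending a one to the first string increases $\lambda$ by at most $1$. Since $\lambda(p_1,q)\geq2L$, removing $h$ ones from $p_1$ leaves a defect of at least $2L-h$.
\end{proof}

\begin{lemma}\label{lem:second}
Let $S$ be admissible. If $S$ fits $\hat P$, then $\lambda(p_2,q(S))=0$. If $S$ consists of singletons, the converse also holds.
\end{lemma}
\begin{proof}
Suppose that $S$ fits at shift $i$. Match $\enc{S}$ within $\enc{\hat P_{i+1}\ldots\hat P_{i+L}}$, deleting the spare zeros. Pair the final $F$ ones of $q(S)$ with the remaining $R-5i$ ones of $\enc{\hat P}$, then with $5i$ zeros of the run $0^R$, and then with $1^{R+1}$. The part of $p_2$ before the window contains $B+5i\leq m-5L-F$ ones and has length greater than $m$. The initial ones of $q(S)$ can therefore be paired with all the ones of this part and with some of its zeros. The defect is zero.

For the converse, let $\rho_1<\cdots<\rho_L$ be the ranks of the zeros of $\enc{S}$. Consecutive ranks differ by $3$, $5$, or $7$. Consider an alignment of defect zero: it has no insertions, and it matches all zeros of $q(S)$ and all ones of $p_2$. The last zero of $q(S)$ is followed by at least $2R+1$ symbols, so its partner is not beyond the end of $\enc{\hat P}$.

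Let $\rho'_j$ be $5K$ minus the number of ones between the partner of the $j$-th zero and the end of $\enc{\hat P}$. If $\rho'_j>0$, the partner lies in $\enc{\hat P}$ and $\rho'_j$ is its rank. The ones of $p_2$ after the last partner must all be matched, so that
\[
5K-\rho'_L+R+1\leq5L-\rho_L+F,\qquad\text{that is,}\qquad h:=\rho'_L-\rho_L\geq0 .
\]

We prove that $\rho'_j=\rho_j+h$ for all $j$, by downward induction. Assume this for $j$, and let $g=\rho_j-\rho_{j-1}$ and $g'=\rho'_j-\rho'_{j-1}$. The $g'$ ones between the two partners must be matched, so $g'\leq g$. Hence $\rho'_{j-1}>0$, and both partners lie in $\enc{\hat P}$. Ranks in $\enc{\hat P}$ are distinct and congruent to $0$ or $3$ modulo $5$. Thus $g'$ is $2$, $3$, $5$, or $7$, and the number of symbols between the partners is at most $2$, $3$, $6$, or $9$, respectively. This number must be at least $g$, because there are no insertions. Since $g\in\{3,5,7\}$ and $g'\leq g$, we get $g'=g$.

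Both $\ff$ and $\tr$ occur in $S$, so both $h$ and $h+3$ are congruent to $0$ or $3$ modulo $5$. Hence $h=5i$ for an integer $i\geq0$, and $S_j\subseteq\hat P_{i+j}$ for all $j$.
\end{proof}

\begin{proposition}\label{prop:bijection}
For every $k\geq2$, the critical strings for $u$ are exactly the strings $q(S)$, where $S$ is a solution of the window instance.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:form}, a critical string is $q(S)$ for an admissible $S$. As $p_2$ is not a witness, Lemma~\ref{lem:second} shows that $S$ does not fit $\hat P$. In particular, $S$ has no empty cell. Since $\sum_j|S_j|=L$, it consists of singletons, and it is a solution.

Conversely, if $S$ is a solution, Lemmas~\ref{lem:first} and~\ref{lem:second} exclude all possible witnesses against $q(S)$. By Lemma~\ref{lem:witness}, $q(S)$ is critical.
\end{proof}

\subsection{The complexity of the eccentricity}

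\begin{theorem}\label{thm:main}
For every fixed $k\geq2$, the function $x\mapsto k^{|x|}\ecc(x)$ is \#P-complete. Under \#ETH, it cannot be computed in time $2^{o(n/\log^2n)}$ on strings of length $n$. Both statements hold even if $x$ is restricted to be binary.
\end{theorem}
\begin{proof}
The function counts the pairs $(y,r)$ with $|y|=|x|$ and $1\leq r\leq d_E(x,y)$, so it belongs to \#P.

Given a formula with $N$ clauses, discard the variables that do not occur; each of them just doubles the count. Propositions~\ref{prop:window} and~\ref{prop:bijection} produce a binary string $u$, of length $U=\bigO(N\log^2N)$, with as many critical strings as the formula has satisfying assignments. Theorem~\ref{thm:isolate} recovers this number, in polynomial time, from the eccentricities of at most $U+1$ binary strings of length at most $3U$. An algorithm for the eccentricity with running time $2^{o(n/\log^2n)}$ would thus solve \#3SAT in time $2^{o(N)}$, contrary to Theorem~\ref{thm:sparse}.
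\end{proof}

\paragraph{Remark}
An approximation of $\ecc(x)$ within $2^{-h}$ determines it exactly once $h\geq n\log_2k+2$. Under \#ETH, no deterministic algorithm can therefore reach accuracy $2^{-h}$ in time $n^{\bigO(1)}2^{o(h/\log^2h)}$. For comparison, Monte Carlo estimation takes time $n^{\bigO(1)}4^h$.

\section{Hardness for two random strings}
\label{sec:two}
In this section, neither string is under our control, and we take differences with respect to the costs instead. A suitable combination of six distances vanishes unless three different alignments are simultaneously optimal. We arrange that such a triple tie occurs only when the two strings spell out a tiling. The three alignments then check, respectively, that the strings agree, that horizontal neighbors are compatible, and that vertical neighbors are compatible.

Fix an integer $J\geq4$, which will determine how close the costs are to uniform. Consider a tile system and an integer $w\geq J+4$, and let $n=w^2$. For later use, we treat all pairs of strings with $|x|+|y|=2n$. Every alignment of such strings has at most $n$ pairs.

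\subsection{Tilings as triples of alignments}
The \emph{label} of an index $i\in\{1,\ldots,w\}$ is $i$ itself if $i\leq J+1$, is \emph{last} if $i=w$, and is \emph{even} or \emph{odd}, according to the parity of $i$, otherwise. The \emph{type} of a square of the grid is the pair formed by its row label and its column label. Let $\tau_1,\ldots,\tau_n$ be the types of the squares, listed row by row. For $d\in\{0,1,w\}$, let
\[
\mathcal C_d=\{(\tau_i,\tau_{i+d}):1\leq i\leq n-d\}.
\]
These sets are disjoint: the two types are equal in $\mathcal C_0$, their column labels differ in $\mathcal C_1$, and only their row labels differ in $\mathcal C_w$. The elements of their union are called \emph{classes}. There are $Q\leq(J+4)^4$ classes.

Let $A$ be the set of all pairs $(t,\tau)$ of a tile and a type, with $t\in T_c$ whenever $\tau$ is the type of a corner. The alphabet is $\Sigma=A\cup\bar A$, where $\bar A$ is a disjoint copy of $A$ and the bar exchanges the two copies. It does not depend on $w$. For $a=(t,\tau)$ and $b=(t',\tau')$ in $A$, the unordered pair $\{a,\bar b\}$ \emph{has class} $(\tau,\tau')$ in each of the following cases:
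\begin{itemize}
\item $(\tau,\tau')\in\mathcal C_0$ and $t=t'$;
\item $(\tau,\tau')\in\mathcal C_1$, and either $(t,t')\in T_h$ or the column label of $\tau$ is \emph{last};
\item $(\tau,\tau')\in\mathcal C_w$ and $(t,t')\in T_v$.
\end{itemize}
Other pairs of symbols have no class. The \emph{profile} of an alignment is the vector $\br$ that counts its pairs of each class. Let $\br_d$ count the occurrences of each class in the list $(\tau_i,\tau_{i+d})$, $1\leq i\leq n-d$. The alignment $\{(i,i+d):1\leq i\leq n-d\}$ is called the \emph{shift by $d$}.

\begin{definition}
Given a $w$-tiling with tiles $t_1,\ldots,t_n$, listed row by row, let $x[i]=(t_i,\tau_i)$ and $y=\bar x$. The pair $(x,y)$, and the three pairs obtained from it by exchanging the strings, by reversing both, or by doing both, are called \emph{tiling pairs}.
\end{definition}

Each tiling gives four distinct tiling pairs, and different tilings give different pairs.

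\begin{lemma}\label{lem:tiling}
Two strings with $|x|+|y|=2n$ admit alignments with each of the profiles $\br_0,\br_1,\br_w$ if and only if they form a tiling pair.
\end{lemma}
\begin{proof}
For the pair defined by a tiling, the shifts by $0$, $1$, and $w$ have these profiles. Exchanging or reversing the strings preserves the set of profiles.

Conversely, the profile $\br_0$ forces $|x|=|y|=n$ and $y=\bar x$, and it makes the types in $x$ a rearrangement of $\tau_1,\ldots,\tau_n$. An alignment with profile $\br_1$ has $n-1$ pairs that are not of the form $(i,i)$. It therefore consists of all pairs $(i,i+1)$, or of all pairs $(i+1,i)$. Hence all symbols of $x$ lie in the same copy of $A$. After exchanging and reversing the strings as needed, $x\in A^n$ and every two consecutive types of $x$ form a class in $\mathcal C_1$.

In $\mathcal C_1$, the row label $1$ is never entered from another row label, and the row label \emph{last} is never left. The $w$ symbols with row label $1$ thus occupy the first $w$ positions, and the $w$ symbols with row label \emph{last} occupy the last $w$ positions. The $n-w$ pairs counted by $\br_w$ avoid the last $w$ positions of $x$ and the first $w$ positions of $y$, so they form the shift by $w$. In particular, the column labels of $x$ have period $w$.

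The type $\tau_1$ has no predecessor in $\mathcal C_1$, so it is in position $1$. The row label changes exactly after the column label \emph{last}, so position $w$ is the only one among the first $w$ with that column label. Moreover, the label of an index determines the label of the next index, unless the latter is \emph{last}. It follows that all column labels, and then all row labels, are those of $\tau_1,\ldots,\tau_n$. The definitions of $A$ and of the classes now show that the tiles of $x$ form a $w$-tiling.
\end{proof}

\subsection{Scores that detect a triple tie}
The scores have two levels. The first keeps the costs close to uniform, and the second controls the ties.

The \emph{primary score} $S^0$ is $2J$ for two equal symbols. It is $J+1$ for $\{a,\bar b\}$, when $a,b\in A$ have row labels $i$ and $i+1$ for some $i\leq J$. It is $J$ in all other cases.

For $d\in\{1,w\}$, call $o_d=(\tau_1,\tau_{1+d})$ the \emph{opening class} of $d$, and $(\tau_{n-d},\tau_n)$ its \emph{closing class}. Each has coordinate $1$ in $\br_d$. Let the vector $\bs^0$ equal $2+d$ on the opening and closing classes of $d$, and $2$ on all other classes. Then $\bs^0\cdot\br_d=2n$ for $d\in\{0,1,w\}$.

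Let $b=4n^2$. Define a vector $\eta$ by assigning the values $b,b^2,\ldots,b^{Q-2}$ to the classes other than $o_1$ and $o_w$, and by choosing the remaining two coordinates so that $\eta\cdot\br_0=\eta\cdot\br_1=\eta\cdot\br_w$. These two coordinates are integers of absolute value at most $nb^{Q-2}$. Hence every profile satisfies
\begin{align}\label{eq:eta}
|\eta\cdot\br|\leq n^2b^{Q-2}<b^Q/2 .
\end{align}
The vector $\bs=b^Q\bs^0+\eta$ has positive integer entries.

Let $\mathcal F(x,y)$ be the set of profiles of the alignments that maximize the primary score and, subject to this, maximize $\bs\cdot\br$.

\begin{lemma}\label{lem:face}
Let $|x|+|y|=2n$. If $(x,y)$ is a tiling pair, then $\mathcal F(x,y)=\{\br_0,\br_1,\br_w\}$. Otherwise, $\mathcal F(x,y)$ has at most two elements.
\end{lemma}
\begin{proof}
For the first statement we may assume, by symmetry, that $x[i]=(t_i,\tau_i)$ and $y=\bar x$. Given an alignment, let $\delta$ be the largest value of $(j-i)_+$ over its pairs $(i,j)$. The alignment has at most $n-\delta$ pairs. At most $\delta$ of them join a given row of $x$ to the next row of $y$: if there are $e\geq1$ such pairs, the first one has $j-i\geq e$. No symbol of $x$ occurs in $y$, so the primary score is at most $J(n-\delta)+J\delta=Jn$. The shifts by $0$, $1$, and $w$ attain this value.

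A pair in the opening class of $d$ has the form $(1,j)$ with $j\geq1+d$. A pair in the closing class of $d'$ has the form $(i,n)$ with $i\leq n-d'$. An alignment contains at most one pair of each form; set $d=0$ or $d'=0$ if the corresponding pair is absent. The alignment has at most $n-\max(d,d')$ pairs, so that
\[
\bs^0\cdot\br\leq2\bigl(n-\max(d,d')\bigr)+d+d'\leq2n .
\]
Equality throughout requires $d=d'$ and $n-d$ pairs, all between the first $n-d$ positions of $x$ and the last $n-d$ positions of $y$. This is the shift by $d$. By (\ref{eq:eta}), the three shifts are the only alignments that maximize $\bs\cdot\br$.

Now let $(x,y)$ be arbitrary, and let $\bv$ be the difference of two elements of $\mathcal F(x,y)$. From $\bs\cdot\bv=0$ and (\ref{eq:eta}), we get $\eta\cdot\bv=0$. Let $g$ and $g'$ be the coordinates of $\bv$ at $o_1$ and $o_w$. The vector $\bv-g(\br_1-\br_0)-g'(\br_w-\br_0)$ is orthogonal to $\eta$, vanishes at $o_1$ and $o_w$, and has integer entries of absolute value at most $3n^2<b$. Since the other entries of $\eta$ are distinct powers of $b$, this vector is zero:
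\begin{align}\label{eq:lattice}
\bv=g(\br_1-\br_0)+g'(\br_w-\br_0).
\end{align}
The coordinates of $\bv$ in each $\mathcal C_d$ have a sum of absolute value at most $n$. As $n-w>n/2$, it follows that $|g|$, $|g'|$, and $|g+g'|$ are all at most $1$.

Project $\mathcal F(x,y)$ onto the coordinates $o_1$ and $o_w$, and translate the image so that each coordinate has minimum $0$. By (\ref{eq:lattice}), the projection is injective. Its image is a subset of $\{0,1\}^2$ that does not contain both $(0,0)$ and $(1,1)$. If it has three points, there are two cases.

\emph{Case 1}: the image is $\{(1,0),(0,1),(1,1)\}$. By (\ref{eq:lattice}), the profile above $(1,1)$ dominates both $\br_1$ and $\br_w$. It counts at least $(n-1)+(n-w)>n$ pairs, which is impossible.

\emph{Case 2}: the image is $\{(0,0),(1,0),(0,1)\}$. The profile above $(0,0)$ dominates $\br_0$, hence equals it. The other two profiles are $\br_1$ and $\br_w$. By Lemma~\ref{lem:tiling}, $(x,y)$ is a tiling pair.
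\end{proof}

Let $\be_1$ and $\be_w$ be the unit vectors of the classes $o_1$ and $o_w$, and let $\mathcal E=\{\be_1,\be_w,-\be_1-\be_w\}$. Consider the six vectors $\be$ with $\be\in\mathcal E$ or $-\be\in\mathcal E$. Let $C$ be $n+1$ times the largest entry of any of the vectors $(n+1)\bs+\be$. Define the score $S^{\be}$ of two symbols as $C$ times their primary score plus, if they have a class, the entry of $(n+1)\bs+\be$ at that class.

This score is associated with the cost function
\[
c^{\be}(a,-)=JC,\qquad c^{\be}(a,a')=2JC-S^{\be}(a,a').
\]
Equal symbols have cost zero, and all other costs lie in $[(J-2)C,JC]$. Since $J\geq4$, the triangle inequality holds. For fixed $J$, we have $C=n^{\bigO(1)}$, whatever the tile system.

\begin{proposition}\label{prop:six}
If $|x|+|y|=2n$, then
\[
\sum_{\be\in\mathcal E}\bigl(S^{\be}(x,y)-S^{-\be}(x,y)\bigr)=
\begin{cases}1&\text{if $(x,y)$ is a tiling pair,}\\0&\text{otherwise.}\end{cases}
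\]
\end{proposition}
\begin{proof}
The score of an alignment is $C$ times its primary score, plus $(n+1)\bs\cdot\br+\be\cdot\br$. The latter amount lies in $[0,C)$, and $\be\cdot\br$ varies by at most $n$. Hence $S^{\be}(x,y)$ equals $\max_{\br\in\mathcal F(x,y)}\be\cdot\br$, plus a term that does not depend on $\be$. The sum in the statement is therefore
\[
\sum_{\be\in\mathcal E}\Bigl(\max_{\br\in\mathcal F(x,y)}\be\cdot\br+\min_{\br\in\mathcal F(x,y)}\be\cdot\br\Bigr).
\]
If $\mathcal F(x,y)=\{\br,\br'\}$, possibly with $\br=\br'$, this equals $\sum_{\be\in\mathcal E}\be\cdot(\br+\br')=0$. If $\mathcal F(x,y)=\{\br_0,\br_1,\br_w\}$, it equals $1+1-1=1$. Lemma~\ref{lem:face} completes the proof.
\end{proof}

\subsection{The complexity of the expected weighted distance}

\begin{theorem}\label{thm:two}
For every $\epsilon>0$, there is a constant $\gamma$ for which the following holds. Consider the exact computation of $E[d_c(X,Y)]$, for independent uniform $X,Y\in\Sigma^n$, given $n$ and a cost function $c$ whose nonzero values are at most $n^\gamma$ and within a factor $1+\epsilon$ of each other.
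\begin{itemize}
\item[(a)] If $\Sigma$ is part of the input, the problem is \#P-hard, even with $n$ in unary.
\item[(b)] There is a fixed alphabet $\Sigma$ for which the problem cannot be solved in time $2^{(\log n)^{\bigO(1)}}$, unless $\mathrm{EXP}=\mathrm{NEXP}$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $J\geq4$ with $J/(J-2)\leq1+\epsilon$. By Equation~(\ref{eq:score}) and Proposition~\ref{prop:six}, the number of $w$-tilings is
\[
\frac{|\Sigma|^{2n}}{4}\sum_{\be\in\mathcal E}\bigl(E[d_{c^{-\be}}(X,Y)]-E[d_{c^{\be}}(X,Y)]\bigr).
\]
For (b), take the tile system of Theorem~\ref{thm:GI}. The stated running time is exponential in a polynomial of the number of bits of $w$, so it would place an NEXP-complete problem in EXP.

For (a), consider a graph on $\{1,\ldots,w\}$. The tiles are the tuples $(i,j,g,g')$, with $g,g'\in\{0,1\}$, such that $g=g'$ if $i=j$, and $gg'=0$ if $ij$ is an edge. Moving right must increment $j$ and preserve $i$ and $g$. Moving down must increment $i$ and preserve $j$ and $g'$. With $T_c=T$, the $w$-tilings are in bijection with the independent sets of the graph.
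\end{proof}

\section{Hardness of weighted limit constants}
\label{sec:limit}
In this section, we recover finite averages from the digits of a limit constant. We add a frequent separator symbol that is very expensive to delete. An optimal alignment then pairs almost all separators, and the limit is essentially the mean score of the short words between them.

Let $c$ be a cost function on $\Sigma$ whose scores are at most $s\geq1$, and let $\kappa=|\Sigma|$. For an even integer $M\geq8s^3$, extend $c$ to a new symbol $\$$ by
\[
c(\$,-)=M/2,\qquad c(\$,a)=M/2+c(a,-)\quad(a\in\Sigma).
\]
The extension is a metric, with $S(\$,\$)=M$ and $S(\$,a)=0$. For $0<\theta\leq1/(4\kappa)$, let $\pi$ give probability $\theta$ to each symbol of $\Sigma$, and probability $\pi_0=1-\kappa\theta$ to $\$$.

The separators cut a random string into independent \emph{blocks}, and a block equals $x\in\Sigma^*$ with probability $\pi_0\theta^{|x|}$. The expected score of two independent blocks is
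\begin{align}\label{eq:mu}
\mu=\pi_0^2\sum_{j\geq0}A_j\theta^j,\qquad\text{where}\quad A_j=\sum_{\substack{x,y\in\Sigma^*\\|x|+|y|=j}}S(x,y).
\end{align}
By Equation~(\ref{eq:score}), the limit of the expected score per symbol is
\[
l=2\sum_{a\in\Sigma\cup\{\$\}}\pi(a)c(a,-)-\alpha(\pi,c).
\]

\begin{lemma}\label{lem:separator}
With the preceding notation, $0\leq l/\pi_0-M-\mu\leq15s^2M^{-1/3}$.
\end{lemma}
\begin{proof}
Let $X=X_1\$\ldots X_N\$$ and $Y=Y_1\$\ldots Y_N\$$ be two independent random sequences, each stopped at its $N$-th separator. Their lengths differ from $N/\pi_0$ by $\bigO(\sqrt N)$ in expectation, and adding one symbol changes the score by at most $M$. Hence $E[S(X,Y)]/N$ tends to $l/\pi_0$. Pairing the separators in order, and aligning $X_i$ optimally with $Y_i$, proves the lower bound.

For the upper bound, choose an optimal alignment that pairs separators only with separators, and that pairs the two final separators with each other. Let it leave $g$ separators unpaired in each string. The paired separators cut both strings into $N-g$ segments. Call a segment \emph{simple} if it consists of one block in each string. At most $2g$ segments are not simple, and together they contain at most $3g$ blocks of $X$. Therefore
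\begin{align}\label{eq:segments}
S(X,Y)\leq M(N-g)+\sum_{\text{simple}}S(X_i,Y_j)+\sum_{\text{not simple}}s|X_i| .
\end{align}
For a fixed choice of the unpaired separators, the terms on the right are independent. There are at most $\binom Ng^2$ such choices.

Let $\zeta=M^{-1/3}$, so that $e^{\zeta s}\leq2$. A block has length $j$ with probability at most $4^{-j}$, and $S(X_1,Y_1)\leq s|X_1|$. Hence $E[e^{\zeta s|X_1|}]\leq2$ and, using $e^t\leq1+t+t^2e^t/2$ for $t\geq0$,
\[
1\leq E\bigl[e^{\zeta S(X_1,Y_1)}\bigr]\leq1+\zeta\mu+\frac{\zeta^2s^2}{2}\sum_{j\geq0}j^22^{-j}\leq e^{\zeta\mu+3\zeta^2s^2}.
\]
Exponentiating (\ref{eq:segments}) and summing over all choices, we obtain
\begin{align*}
E\bigl[e^{\zeta S(X,Y)}\bigr]&\leq e^{N\zeta(M+\mu+3\zeta s^2)}\sum_g\binom Ng^2\bigl(8e^{-\zeta M}\bigr)^g\\
&\leq e^{N\zeta(M+\mu+3\zeta s^2)}\bigl(1+3e^{-\zeta M/2}\bigr)^{2N}.
\end{align*}
By Jensen's inequality and $e^{-t}\leq1/t$,
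\[
\frac{E[S(X,Y)]}{N}-M-\mu\leq3\zeta s^2+\frac{6}{\zeta}e^{-\zeta M/2}\leq(3s^2+12)M^{-1/3}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:limit}
Consider the problem of approximating $\alpha(\pi,c)$ within $2^{-h}$, given a cost function $c$ and a rational distribution $\pi$ in binary, and $h$ in unary.
\begin{itemize}
\item[(a)] If the alphabet is part of the input, the problem is \#P-hard.
\item[(b)] There is a fixed alphabet for which the problem cannot be solved in time quasi-polynomial in the input length, unless $\mathrm{EXP}=\mathrm{NEXP}$.
\end{itemize}
\end{theorem}
\begin{proof}
We first show how one approximation of a limit constant determines the integer $A_{2n}$ of Equation~(\ref{eq:mu}). We have $0\leq A_j\leq(j+1)\kappa^jsj\leq s(4\kappa)^j$. Let $1/\theta$ be the least power of two that is at least $8s(4\kappa)^{2n+1}$. Then $\sum_{j>2n}A_j\theta^{j-2n}\leq1/4$. Hence $\theta^{-2n}\mu/\pi_0^2$ is within $1/4$ of the integer $\sum_{j\leq2n}A_j\theta^{j-2n}$, whose remainder modulo $1/\theta$ is $A_{2n}$. As $\pi_0\geq3/4$, it suffices to know $\mu$ within $\theta^{2n}/8$.

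Take $M=(240s^2\theta^{-2n})^3$. By Lemma~\ref{lem:separator}, an approximation of $\alpha(\pi,c)$ within $\theta^{2n}/32$ determines $\mu$ within $\theta^{2n}(1/16+1/24)<\theta^{2n}/8$. The numbers of bits of $M$, of $\theta$, and of the required accuracy are polynomial in $n$, $\log s$, and $\log\kappa$.

Apply this procedure to the six cost functions $c^{\be}$ of Section~\ref{sec:two}, with $J=4$. By Proposition~\ref{prop:six}, the signed sum of the six values $A_{2n}$ is four times the number of $w$-tilings. Both claims now follow by choosing the tile systems as in the proof of Theorem~\ref{thm:two}.
\end{proof}

\section{Conclusions and further questions}
\label{sec:conclusion}
We have shown that the unit-cost expected edit distance from a given string to a uniformly random one is \#P-hard for every alphabet size $k\geq2$, and that the exponent of the CDP algorithm is nearly optimal under \#ETH. When the costs are part of the input, hardness persists with both strings random. When the symbol probabilities are also part of the input, it persists in the limit of infinite length.

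The complexity of $e_k(n)$ and of $\alpha_k$ is not settled by these results. For fixed $k$ and unit costs, the only remaining input is a length or an accuracy, so there is no parameter with respect to which our differences could be taken. The results do restrict what an efficient algorithm could look like. Under the respective assumptions, it could not evaluate arbitrary eccentricities exactly, and a method for $e_k(n)$ that works for all alphabets could not tolerate small changes in the costs. It would be interesting to know whether some single choice of rational costs and probabilities has a limit constant that is hard to compute.

A gap of $\log^2n$ remains in the exponent for the eccentricity. It arises entirely in Proposition~\ref{prop:window}, since the passage from the window problem to strings is linear. Either a more compact encoding of formulas or an algorithm with running time $2^{o(n)}$ would be of interest.

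Finally, our treatment of the eccentricity uses the fact that a substitution is cheaper than a deletion and an insertion. Whether the expected length of the longest common subsequence of a given string and a uniformly random one is \#P-hard is left open.

\end{document}
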